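# A Single-Path Proof of the Regret Bound for Hierarchical Kernel Density Estimators

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the regret bound of Kerpicci, Ozkan and Kozat for online density estimation on a partitioning tree. For depth $D$ and learning rate $0<h\le 1$, the bound limits the excess log-loss against any tree-defined partition $\mathcal P$ to $\rho(\mathcal P)\log(2)/h\le(2^D-1)\log(2)/h$, where $\rho(\mathcal P)$ is the code length of the partition. We follow one product of $\rho(\mathcal P)$ numbers, each of which starts at $1/2$ and never exceeds $1$. A cancellation along a single root-to-leaf path shows that the growth of this product pays for the regret at every step. The proof uses no sum over partitions and no induction over pruned trees, and its only external ingredient is the concavity of $z\mapsto z^h$.**

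***Index Terms*—Online density estimation, anomaly detection, context tree weighting, regret analysis.**

## I. Introduction

Many anomaly detectors estimate the density of the data and raise an alarm where the estimate is low [1]. On a data stream, the estimate must be updated after every instance, and the right spatial resolution is not known in advance. Kerpicci, Ozkan and Kozat [2] address this by running a kernel density estimator (KDE) at every node of a depth-$D$ binary tree and averaging the $D+1$ estimators whose regions contain the current instance.

Their main result [2, Theorem 1] is that this average competes with each of the doubly exponentially many partitions obtained by pruning the tree, at a cost independent of the data length. Their proof bounds an auxiliary variable at the root from both sides. The upper bound uses an identity along the path of the current instance. The lower bound uses a second identity, quoted from [3], which expands the root variable as a sum over all partitions.

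We show that the identity along the path is enough. The estimator, the range of learning rates and the constants are unchanged.

### A. Related Work

The expansion over all prunings underlies the context tree weighting method of Willems, Shtarkov and Tjalkens [3]. Helmbold and Schapire [4] combine it with prediction with expert advice. Kozat, Singer and Zeitler [5] apply it to piecewise linear prediction, and theirs is the argument adapted in [2]. Recent analyses also proceed through the mixture over all prunings [6], [7, Theorem 7]. Our proof does not use this mixture.

A second approach places a small learner at each node and assembles the local guarantees by induction over the competing partition, as in Takimoto, Maruoka and Vovk [8] and Mattern [9]. These works treat other algorithms, but their induction can be adapted to the present one. This gives the shortest alternative proof that we know, and we compare with it in Section V.

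The quantities in our proof are known. Node-wise ratios appear in implementations of context tree weighting [10], and stopping probabilities appear in the context models of Dimitrakakis [11]. Takimoto and Warmuth [12] represent the weights of paths and prunings as products of locally normalized weights. Closest to our work, Papageorgiou and Kontoyiannis [13, (3.1)–(3.2)] use the same stopping probabilities and the same product for Bayesian context trees, where $h=1$. They identify the product with the posterior probability of a tree, and apply it to sampling and consistency. Finally, measuring progress by the normalized weight of the competitor is the relative entropy method of online learning [14], [15]. Our contribution is to apply that method to the product directly, so that the product never has to be identified with a mixture weight.

### B. Contributions

- We prove [2, Theorem 1], for every data sequence, every partition and every $0<h\le1$, from one cancellation along a path and one use of Jensen's inequality.
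- We recover the equality of the efficient estimator and the mixture over all partitions as a by-product, whereas [2] takes it as an input.

### C. Organization

Section II defines the regret, and Section III describes the partitions. Section IV presents the estimator, the theorem and its proof. Section V compares the proof with the earlier ones and explains two points in the printed formulas of [2]. Section VI concludes.

## II. Problem Description

Instances $\boldsymbol x_1,\boldsymbol x_2,\ldots$ arrive from a set $S\subset\mathbb R^d$, and we make no statistical assumption on them. At time $t$, every tree node $\theta$ whose region contains $\boldsymbol x_t$ reports a score $s_t^\theta>0$. In [2], this score is the normalized, bandwidth optimized KDE value $\tilde f_t^\theta(\boldsymbol x_t)$. Positivity is implicit there, since the algorithm takes the logarithm of each score. We use no other property of the scores.

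A partition $\mathcal P$ predicts $\hat f_t^{\mathcal P}(\boldsymbol x_t)=s_t^\theta$, where $\theta$ is its region containing $\boldsymbol x_t$. The regrets of an estimator $f_t$ against $\mathcal P$ and against the best partition are

$$
R_{\mathcal P}(T)=\sum_{t=1}^T\log\frac{\hat f_t^{\mathcal P}(\boldsymbol x_t)}{f_t(\boldsymbol x_t)},
\qquad
R(T)=\max_{\mathcal P}R_{\mathcal P}(T).
\tag{1}
$$

## III. Tree Construction

We use a complete binary tree with layers $0,\ldots,D$, and identify each node with its region. The root $\theta_0$ is $S$. Each node $\theta$ in a layer less than $D$ is the disjoint union of its children $\theta l$ and $\theta r$.

A *pruned tree* is a subtree that contains the root and in which each node keeps both children or neither. Its leaves form a *partition* $\mathcal P$, and we write $I(\mathcal P)$ for its inner nodes. Thus every root-to-leaf path of the complete tree meets exactly one member of $\mathcal P$, and the nodes of the path in $I(\mathcal P)$ are those preceding that member.

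Suppose that $\mathcal P$ has $n$ regions, of which $\ell$ lie in layers less than $D$. Its code length in [2] is $\rho(\mathcal P)=n+\ell-1$. Since $|I(\mathcal P)|=n-1$, this is the number of nodes of the pruned tree in layers $0,\ldots,D-1$. In particular, $\rho(\mathcal P)\le 2^D-1$.

## IV. The Density Estimator and Its Regret

### A. Combination of the Node Estimators

Before time $t$, each node holds the two positive numbers

$$
E_t^\theta=\prod_{u<t:\ \boldsymbol x_u\in\theta}(s_u^\theta)^h,
\qquad
L_t^\theta=
\begin{cases}
E_t^\theta, & \theta\text{ in layer }D,\\[2pt]
\tfrac12E_t^\theta+\tfrac12L_t^{\theta l}L_t^{\theta r}, & \text{otherwise.}
\end{cases}
\tag{2}
$$

All of them equal $1$ at $t=1$. For any root-to-leaf path $\theta_0,\ldots,\theta_D$, let $\sigma_j$ denote the sibling of $\theta_j$. The weight of the node $\theta_k$ is

$$
c_t^{\theta_k}=2^{-\min(k+1,D)}\,\frac{E_t^{\theta_k}\prod_{j=1}^kL_t^{\sigma_j}}{L_t^{\theta_0}}.
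\tag{3}
$$

The estimator takes the path of $\boldsymbol x_t$ and outputs

$$
f_t(\boldsymbol x_t)=\sum_{k=0}^Dc_t^{\theta_k}s_t^{\theta_k}.
\tag{4}
$$

These are equations (18), (17) and (15) of [2], used in its Algorithm 1. The coefficient in (3) is printed there as $2^{-(k+1)}$ also for $k=D$. Section V-B shows that the definition of the weights in [2] gives the value used here.

### B. The Regret Bound

**Theorem 1** (Kerpicci, Ozkan and Kozat [2]). *Let $0<h\le1$. For every data sequence, every $T$ and every partition $\mathcal P$, the estimator (4) satisfies*

$$
R_{\mathcal P}(T)\le\frac{\rho(\mathcal P)\log 2}{h}.
$$

*Consequently, if $\mathcal P^*$ is a best partition, then*

$$
R(T)\le\frac{\rho(\mathcal P^*)\log 2}{h}\le\frac{(2^D-1)\log 2}{h}.
$$

**Proof of Theorem 1.** In layer $D$, put $q_t^\theta=E_t^\theta/L_t^\theta=1$. In the other layers, let $q_t^\theta\in(0,1)$ be the share of the first summand in (2), so that

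$$
q_t^\theta=\frac{E_t^\theta}{2L_t^\theta},
\qquad
1-q_t^\theta=\frac{L_t^{\theta l}L_t^{\theta r}}{2L_t^\theta}.
$$

On any path and at any time, (3) reads

$$
c_t^{\theta_k}=(1-q_t^{\theta_0})\cdots(1-q_t^{\theta_{k-1}})\,q_t^{\theta_k},
\tag{5}
$$

because $L_t^{\theta_1},\ldots,L_t^{\theta_k}$ cancel on the right. Hence the weights on a path sum to $1-\prod_{k=0}^D(1-q_t^{\theta_k})=1$.

We follow the product

$$
W_t=\prod_{\theta\in I(\mathcal P)}(1-q_t^\theta)\prod_{\theta\in\mathcal P}q_t^\theta\ \in(0,1].
\tag{6}
$$

At $t=1$, each factor outside layer $D$ equals $1/2$, so $W_1=2^{-\rho(\mathcal P)}$.

Fix $t$, and let $\theta_0,\ldots,\theta_D$ be the path of $\boldsymbol x_t$. By (2), the values $E$, $L$ and $q$ at nodes off this path, including the siblings $\sigma_j$, are the same at times $t$ and $t+1$. Therefore (3) gives

$$
c_{t+1}^{\theta_k}=\lambda_t\,c_t^{\theta_k}(s_t^{\theta_k})^h,\qquad k=0,\ldots,D,
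\tag{7}
$$

with the common factor $\lambda_t=L_t^{\theta_0}/L_{t+1}^{\theta_0}$. Summing over $k$ and using the concavity of $z\mapsto z^h$, we get

$$
1=\lambda_t\sum_{k=0}^Dc_t^{\theta_k}(s_t^{\theta_k})^h\le\lambda_t\,f_t(\boldsymbol x_t)^h.
$$

Let $\theta_m$ be the member of $\mathcal P$ on the path. By (5), the factors of (6) on the path multiply to the weight of $\theta_m$, and the other factors do not change. Thus

$$
\frac{W_{t+1}}{W_t}
=\frac{c_{t+1}^{\theta_m}}{c_t^{\theta_m}}
=\lambda_t\,\hat f_t^{\mathcal P}(\boldsymbol x_t)^h
\ge\left(\frac{\hat f_t^{\mathcal P}(\boldsymbol x_t)}{f_t(\boldsymbol x_t)}\right)^{h}.
\tag{8}
$$

Multiplying over $t=1,\ldots,T$ yields $e^{hR_{\mathcal P}(T)}\le W_{T+1}/W_1\le2^{\rho(\mathcal P)}$. $\square$

**Remark:** Zero scores, such as a KDE may give in a previously empty region, can be admitted by continuity. If $\mathcal P$ itself predicts zero at some time, its loss is infinite and there is nothing to prove. Otherwise $L_t^\theta>0$ at the regions of $\mathcal P$ and at their ancestors, including the root, so (3) is defined and continuous in the scores. We then replace the zeros by $\varepsilon$ and let $\varepsilon\downarrow0$ in $\prod_t\hat f_t^{\mathcal P}(\boldsymbol x_t)\le2^{\rho(\mathcal P)/h}\prod_tf_t(\boldsymbol x_t)$.

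## V. Comparisons

The proof of Theorem 1 does not depend on this section.

### A. Earlier Proofs

The argument of [2] establishes

$$
\prod_{t=1}^Tf_t(\boldsymbol x_t)^h
\ \ge\ L_{T+1}^{\theta_0}
\ \ge\ 2^{-\rho(\mathcal P)}\prod_{\theta\in\mathcal P}E_{T+1}^\theta
\ =\ 2^{-\rho(\mathcal P)}\prod_{t=1}^T\hat f_t^{\mathcal P}(\boldsymbol x_t)^h.
\tag{9}
$$

The second inequality is obtained by expanding the root variable over all partitions and keeping one term. One can shorten this step in the manner of [8], [9], by an induction over the pruned tree that discards one summand of (2) at each node. Table I lists what each route needs when written out in full.

TABLE I: STEPS NEEDED BY THE THREE PROOFS

| Step | Mixture route | Node-wise route | Section IV |
|---|---|---|---|
| Normalization and update of the weights on a path | yes | yes | yes |
| Jensen's inequality and a product over time | yes | yes | yes |
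| Expansion over all partitions | induction on depth | no | no |
| Lower bound on the root variable | from the expansion | induction over the pruned tree | no |
| Regrouping of the likelihood by regions | yes | yes | no |

In place of the last three rows, we use (5) a second time, in the first equality of (8). The bound $W_{T+1}\le1$ plays the role of the second inequality in (9). It needs no argument, because $W_t$ is defined as a product of numbers in $(0,1]$.

### B. The Original Formulation

The weights of [2] are first defined through a mixture over all partitions [2, (13) and (16)], and then computed by the recursion. Our proof also shows that the two descriptions agree, so Theorem 1 applies to both. Write $W_t(\mathcal P)$ for the product (6).

**Corollary 1.** *The numbers $W_t(\mathcal P)$ form the probability distribution on partitions that is proportional to $2^{-\rho(\mathcal P)}\prod_{u<t}\hat f_u^{\mathcal P}(\boldsymbol x_u)^h$. Moreover,*

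$$
c_t^\theta=\sum_{\mathcal P\ni\theta}W_t(\mathcal P),
\qquad
f_t(\boldsymbol x_t)=\sum_{\mathcal P}W_t(\mathcal P)\,\hat f_t^{\mathcal P}(\boldsymbol x_t).
$$

**Proof of Corollary 1.** Mark each node $\theta$ independently with probability $q_t^\theta$. The first marked nodes on the root-to-leaf paths form a random partition. It equals $\mathcal P$ with probability $W_t(\mathcal P)$ by (6), and it contains $\theta$ with probability $c_t^\theta$ by (5). This gives the normalization and the first identity, and (4) gives the second. The proportionality follows from $W_1(\mathcal P)=2^{-\rho(\mathcal P)}$ and the equalities in (8), since $\lambda_t$ does not depend on $\mathcal P$. $\square$

**Remark:** Two printed formulas in [2] must be read as the proof there uses them, and one example explains both. Let $h=1$ and $D\ge2$. Take a constant data sequence with score $2$ in layer $D$ and score $1$ in the other layers. By (7), the weight of the visited leaf is $c_t=2^{t-1}/(2^D-1+2^{t-1})$. Hence $f_t(\boldsymbol x_t)=1+c_t$ and

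$$
R(T)=\log\frac{2^{T+D}}{2^D-1+2^T}\longrightarrow D\log2 .
$$

First, the one-region partition has $\rho=1$. The quantifier "$\forall i$" in [2, (19)] therefore cannot mean that every $\rho(\mathcal P_i)\log(2)/h$ bounds the regret against the *best* partition. It bounds the regret against $\mathcal P_i$, which is what the proof in [2] derives and what Theorem 1 states.

Second, using the coefficient $2^{-(D+1)}$ in layer $D$ would halve the leaf weight, so the weights would no longer sum to one. In the example, this gives $f_t(\boldsymbol x_t)=1$ and $R(T)=T\log2$. Corollary 1 confirms that $2^{-D}$ is the coefficient determined by [2, (16)].

## VI. Conclusion

We proved the regret bound for hierarchical kernel density estimators by examining one path at a time. The proof also explains the constant. A partition makes $\rho(\mathcal P)$ decisions to stop or split, and the estimator initially gives each of them probability $1/2$. Regret $R$ against the partition multiplies the product of these probabilities by at least $e^{hR}$, while each probability can at most double.
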